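\documentclass[a4paper,10pt]{article}
\usepackage[left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumptions}
\newtheorem{lemma}[thm]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}_0}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of sample path large deviations for heavily loaded queues with many sources and small buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
A queue receives $N$ independent copies of a stationary marked point process. We give a short proof of the sample path large deviations principle of Cruise, Daly and Toh for heavy load and a small buffer, in the scaled uniform topology. We keep their exponential moment conditions on marks and on short bursts. Their long-time conditions are replaced by the law of large numbers, which those conditions imply. The key step is an application of the maximal ergodic inequality. The same argument proves their two large buffer theorems. It also proves their fixed load, small buffer theorem if the burst condition holds for every exponent; we show that one exponent is not enough. Their light load statement is false, since no good rate function exists at the stated speed. For bounded marks, and under a condition limiting clustering, we prove a weak large deviations principle in its place.

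\section{Introduction}

In this paper we give a short proof of the sample path large deviations principle (LDP) of Cruise, Daly and Toh \cite[Theorem 4.8]{CDT} for a heavily loaded queue with many sources and a small buffer. Under exponential moment conditions, and conditions on the long-run behaviour of a source, their theorem says that the rescaled traffic has the large deviations of a Brownian motion on the whole half-line. It is one of the two new small buffer results in \cite{CDT}, and we take it as the main theorem. The other concerns light load and is false as stated.

The many sources asymptotic goes back to Weiss \cite{Weiss}. Overflow probabilities for general sources were found by Botvich and Duffield \cite{BD} and by Courcoubetis and Weber \cite{CW}. Likhanov and Mazumdar \cite{LM} controlled long timescales by asking the Chernoff exponent at time $t$ to grow at least like $\log t$. Wischik proved sample path results in discrete time, for both large \cite{W1} and moderate \cite{W2} deviations. For small buffers, Cao and Ramanan \cite{CR} found a Poisson limit, and Cruise \cite{Cruise} studied its large deviations counterpart. Ganesh and O'Connell \cite{GO} developed the use of the scaled uniform norm for queues.

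The only earlier proof of the main theorem that we know is the one in \cite{CDT}, which runs through ten lemmas. It interpolates between arrival epochs, proves exponential equivalence, takes two projective limits, and follows each with an exponential tightness argument. Long times are handled by summing Chernoff bounds. This requires estimates on three ranges of time and conditions of the $\log t$ type. The route through exponential tightness is also taken, on a bounded interval, in recent work of Della Corte and Mandjes \cite{DM} on scheduled arrivals.

Our main observation is that no sum over long times is needed. Cut time into blocks of length $m$. Beyond the first block, the scaled uniform norm is controlled by running averages of the oscillations within blocks. These oscillations form a stationary sequence, so the maximal ergodic inequality bounds all the averages at the cost of one Chernoff bound for \emph{one} block. The path is therefore close to a polygon with a fixed number of vertices, and the LDP follows from its finite dimensional version. The only moment generating function estimate we need is at short times. We need no interpolation between arrivals and no exponential tightness argument, and we use no result of \cite{CDT}.

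The tools are classical. The maximal inequality goes back to Wiener \cite{Wiener}, and the link between ergodic theorems and queues is well known \cite{BB}, although we have not seen the inequality used for this purpose. Polygonal approximation is familiar from the theorems of Schilder and Mogulskii, and our last step is the usual exponential approximation argument \cite[Section 4.2.2]{DZ}. The idea that one point per source matters at short times comes from \cite{CR,Cruise,CDT}.

Section \ref{sec:model} recalls the scalings and Section \ref{sec:traffic} describes the traffic. Section \ref{sec:results} states the main theorem and our results on the other four scalings of \cite{CDT}. Section \ref{sec:proofs} contains the proofs. The proof of the main theorem is complete at the end of Section \ref{sec:main}.

\section{Model and scaling framework}\label{sec:model}

We use the framework of \cite{CDT}. Let $A^{(1)},A^{(2)},\dots$ be independent copies of a source $A$, where $A(s,t)$ is the work brought in $(s,t]$ and $\E A(0,t)=\mu t$. The $N$th queue has $N$ sources, service rate $N\mu+N^\beta C$ and buffer level $N^\alpha B$. Put $\hat A(t)=A(0,t)-\mu t$ and
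\[
Z_N(t)=N^{-\alpha}\sum_{i=1}^N\hat A^{(i)}(\delta_Nt),\qquad \delta_N=N^{\alpha-\beta}.
\]
This is the process $\tilde A^N_{\alpha,\beta}$ of \cite{CDT}. With time measured backwards from the present, the stationary workload exceeds the buffer level exactly when $\sup_t(Z_N(t)-Ct)>B$. There are five cases:
\begin{enumerate}
\item[(i)] $\alpha=\beta=1$ (large buffer, fixed load);
\item[(ii)] $0<\alpha<\beta=1$ (small buffer, fixed load);
\item[(iii)] $1/2<\alpha=\beta<1$ (large buffer, heavy load);
\item[(iv)] $\alpha<\beta<1$ and $\alpha+\beta>1$ (small buffer, heavy load);
\item[(v)] $0<\alpha<1<\beta$ (small buffer, light load).
\end{enumerate}

\section{Traffic assumptions and associated spaces}\label{sec:traffic}

Let $X$ be a simple stationary point process with intensity $\lambda\in(0,\infty)$. Independently, let $Y_1,Y_2,\dots$ be a stationary sequence of positive marks, each distributed as $Y$, with $\E Y<\infty$. The marks may depend on one another. Set
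\[
A(0,t)=\sum_{j=1}^{X(0,t)}Y_j,\qquad \mu=\lambda\E Y,\qquad M(\theta)=\E e^{\theta Y},\qquad
\ell(\theta)=\lambda(M(\theta)-1)-\mu\theta .
\]
Conditioning on $X$ shows that $A$, and hence $Z_N$, has stationary increments. By \cite[Propositions 3.3.I, 3.3.IV and 3.3.V]{DVJ},
\begin{equation}\label{eq:orderly}
\P(X(0,s)=1)=\lambda s+o(s),\qquad \P(X(0,s)\ge2)=o(s)\qquad(s\to0).
\end{equation}

The \emph{burst condition} holds with exponent $\theta_0>0$ if, for some integer $K\ge1$,
\begin{equation}\label{eq:burst}
\E\big[e^{\theta_0A(0,s)};\,X(0,s)>K\big]=o(s)\qquad(s\to0).
\end{equation}
Our only condition at long times is the law of large numbers
\begin{equation}\label{eq:lln}
A(0,t)/t\to\mu\quad\text{almost surely as }t\to\infty .
\end{equation}
For comparison, let $\Psi(y,t)=\sup_{\theta\in\R}[\theta y-t^{-1}\log\E e^{\theta A(0,t)}]$. Each theorem of \cite{CDT} assumes, among other things, that
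\begin{equation}\label{eq:old}
\liminf_{t\to\infty}\frac{t\Psi(y,t)}{\log t}>0\ \text{ for all }y\ne\mu,
\qquad\text{or}\qquad
\liminf_{d\to0}\liminf_{t\to\infty}\frac{t\Psi(\mu+d,t)}{d^2\log t}>0 .
\end{equation}
Lemma \ref{lem:lln} shows that either alternative implies \eqref{eq:lln}.

Let $\D$ be the space of c\`adl\`ag functions $x:[0,\infty)\to\R$ with $x(0)=0$ and $x(t)/(1+t)\to0$ as $t\to\infty$. It carries the scaled uniform norm
\[
\|x\|=\sup_{t\ge0}\frac{|x(t)|}{1+t}.
\]
Under \eqref{eq:lln}, $Z_N\in\D$ almost surely. An LDP with speed $a_N$ and rate function $I$ means that
\[
\limsup_Na_N^{-1}\log\P(Z_N\in F)\le-\inf_FI,\qquad
\liminf_Na_N^{-1}\log\P(Z_N\in G)\ge-\inf_GI
\]
for closed $F$ and open $G$. Since $\D$ is not separable, we use outer probability in the first bound and inner probability in the second. The rate function is \emph{good} if its level sets are compact. A \emph{weak} LDP requires the upper bound only for compact $F$.

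We write $\mathcal{AC}$ for the locally absolutely continuous paths in $\D$. Let $\St$ be the set of step functions $f=\sum_{j=1}^n\theta_j1_{(t_{j-1},t_j]}$ with $0=t_0<\dots<t_n$, and put
\[
\langle f,x\rangle=\sum_{j=1}^n\theta_j\big(x(t_j)-x(t_{j-1})\big).
\]
Finally, $\St(\theta,T)$ consists of those $f\in\St$ with $|f|\le\theta$ that vanish outside $(0,T]$.

\section{Results}\label{sec:results}

We begin with case (iv), the main theorem.

\begin{assumption}\label{ass:main}
$\,$
\begin{enumerate}
\item The burst condition \eqref{eq:burst} holds for some $\theta_0>0$.
\item The law of large numbers \eqref{eq:lln} holds.
\item $M(\theta)<\infty$ for some $\theta>0$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:main}
Let $\alpha<\beta<1$ and $\alpha+\beta>1$. Under Assumptions \ref{ass:main}, $Z_N$ satisfies the LDP in $(\D,\|\cdot\|)$ with speed $N^{\alpha+\beta-1}$ and good rate function
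\[
I(x)=\begin{cases}\displaystyle\int_0^\infty\frac{\dot x(t)^2}{2\lambda\E(Y^2)}\,dt&\text{if }x\in\mathcal{AC},\\[2mm] \infty&\text{otherwise.}\end{cases}
\]
\end{thm}

The first and third assumptions are those of \cite[Assumptions 4.7]{CDT}, and the second follows from theirs. So Theorem \ref{thm:main} contains \cite[Theorem 4.8]{CDT} in full.

Next we treat cases (i) and (iii). Let $v(t)=\operatorname{Var}A(0,t)$, and let $R_v$ be the reproducing kernel Hilbert space of the covariance $\frac12(v(s)+v(t)-v(|t-s|))$.

\begin{thm}\label{thm:large}
Assume \eqref{eq:lln}.
\begin{enumerate}
\item[(a)] If $\alpha=\beta=1$ and $\E e^{\theta A(0,1)}<\infty$ for all $\theta$, then $Z_N$ satisfies the LDP in $\D$ with speed $N$ and good rate function $\sup_{f\in\St}[\langle f,x\rangle-\log\E e^{\langle f,\hat A\rangle}]$.
\item[(b)] If $1/2<\alpha=\beta<1$ and $\E e^{\theta A(0,1)}<\infty$ for some $\theta>0$, then $Z_N$ satisfies the LDP in $\D$ with speed $N^{2\alpha-1}$. The good rate function is $\frac12\|x\|_{R_v}^2$ on $R_v$ and $\infty$ elsewhere.
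\end{enumerate}
\end{thm}

This contains \cite[Theorems 4.2 and 4.6]{CDT}, which also assume the burst condition and exponential tightness on bounded intervals. In case (ii) we must strengthen a hypothesis of \cite{CDT}.

\begin{thm}\label{thm:fixed}
Let $0<\alpha<\beta=1$. Assume \eqref{eq:lln}, and that $M(\theta)<\infty$ for all $\theta$.
\begin{enumerate}
\item[(a)] Suppose the burst condition holds for every $\theta_0>0$, with $K$ allowed to depend on $\theta_0$. Then $Z_N$ satisfies the LDP in $\D$ with speed $N^\alpha$. The good rate function is $\int_0^\infty\ell^*(\dot x)\,dt$ on $\mathcal{AC}$ and $\infty$ elsewhere, where $\ell^*(y)=\sup_\theta[\theta y-\ell(\theta)]$.
\item[(b)] If the burst condition is assumed only for some $\theta_0>0$, this conclusion can fail, even with unit marks and the first condition in \eqref{eq:old}.
\end{enumerate}
\end{thm}

Thus \cite[Theorem 4.4]{CDT} does not hold under its printed hypotheses. That result is credited there to \cite{Cruise}; we make no claim about the formulation in \cite{Cruise}.

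In case (v), \cite[Theorem 4.10]{CDT} asserts an LDP in $\D$ with speed $N^\alpha\log N$ and good rate function $\int_0^{\beta-1}\dot x\,dt$ on $\mathcal{AC}$. This expression can be negative. Part (a) below shows that changing the formula cannot repair the statement.

\begin{thm}\label{thm:light}
Let $0<\alpha<1<\beta$ and assume \eqref{eq:lln}.
\begin{enumerate}
\item[(a)] $Z_N$ satisfies no LDP in $\D$ with speed $N^\alpha\log N$ and a good rate function.
\item[(b)] Suppose that $y^*=\operatorname{ess\,sup}Y<\infty$ and that, for some $C_0>0$,
\begin{equation}\label{eq:cluster}
\E z^{X(0,s)}\le1+C_0sz\qquad\text{whenever } z\ge1\text{ and }C_0sz\le1 .
\end{equation}
Then $Z_N$ satisfies the weak LDP in $\D$ with speed $N^\alpha\log N$ and rate function
\[
J(x)=\begin{cases}\dfrac{\beta-1}{y^*}\,\lim\limits_{t\to\infty}x(t)&\text{if $x$ is continuous and nondecreasing,}\\[2mm] \infty&\text{otherwise.}\end{cases}
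\]
\end{enumerate}
\end{thm}

Condition \eqref{eq:cluster} holds for Poisson processes, and whenever the gaps between points are bounded below by a positive constant.

\section{Proofs of theorems}\label{sec:proofs}

Section \ref{sec:prelim} gives three elementary lemmas. Section \ref{sec:frame} turns limits of log moment generating functions into an LDP in $\D$. The remaining subsections treat the individual scalings.

\subsection{Preliminary lemmas}\label{sec:prelim}

The first lemma is needed only to compare our hypotheses with those of \cite{CDT}.

\begin{lemma}\label{lem:lln}
Either condition in \eqref{eq:old} implies \eqref{eq:lln}.
\end{lemma}

\begin{proof}
By Birkhoff's theorem for the sequence $A(k,k+1)$, and monotonicity, $A(0,t)/t$ converges almost surely to a random variable $R$ with mean $\mu$. Either condition gives $t\Psi(\mu+d,t)\to\infty$ for all small $d>0$. By Jensen's inequality, negative $\theta$ do not contribute to the supremum defining $\Psi(\mu+d,t)$. So Chernoff's bound gives $\P(A(0,t)\ge(\mu+d)t)\le e^{-t\Psi(\mu+d,t)}\to0$. Hence $R\le\mu$ almost surely, and therefore $R=\mu$.
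\end{proof}

The maximal ergodic inequality \cite{Wiener}, \cite[Section 6.2]{Durrett} states that any nonnegative stationary sequence $(V_k)$ satisfies $\P(\sup_n\frac1n\sum_{k=1}^nV_k>b)\le\E V_1/b$ for $b>0$. We use it in exponential form.

\begin{lemma}\label{lem:max}
For any real stationary sequence $(W_k)$, any $\theta>0$ and any $b\in\R$,
\[
\P\Big(\sup_{n\ge1}\frac1n\sum_{k=1}^nW_k>b\Big)\le e^{-\theta b}\,\E e^{\theta W_1}.
\]
\end{lemma}

\begin{proof}
If $\frac1n\sum_{k\le n}W_k>b$, then $\frac1n\sum_{k\le n}e^{\theta W_k}>e^{\theta b}$ by convexity. Take $V_k=e^{\theta W_k}$.
\end{proof}

The last lemma compares a source with a marked Poisson process over a short interval.

\begin{lemma}\label{lem:short}
Suppose \eqref{eq:burst} holds, and let $0<\gamma\le\theta_0$ satisfy $M(K\gamma)<\infty$. Then, as $s\to0$,
\[
\log\E e^{\langle f,\hat A\rangle}=\int_0^s\ell(f(r))\,dr+o(u^2s),
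\]
uniformly over $0<u\le1$ and $f\in\St(u\gamma,s)$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $\E e^{\gamma(Y_1+\dots+Y_K)}\le M(K\gamma)$. The marks are independent of $X$, so \eqref{eq:orderly} and \eqref{eq:burst} yield
\begin{equation}\label{eq:two}
\E\big[e^{\gamma A(0,s)};X(0,s)\ge2\big]\le M(K\gamma)\,\P(X(0,s)\ge2)+o(s)=o(s).
\end{equation}
Let $g(y)=e^y-1-y\ge0$. Its power series shows that $g$ is superadditive on $[0,\infty)$, and that $g(y)\le u^2g(z)$ when $|y|\le uz$. Let $\tau_1<\tau_2<\cdots$ be the points of $X$ in $(0,s]$, and put
\[
\xi=\sum_jf(\tau_j)Y_j,\qquad \zeta=\sum_jg\big(f(\tau_j)Y_j\big).
\]
The variables $g(\xi)$ and $\zeta$ agree when $X(0,s)\le1$, and both lie in $[0,u^2e^{\gamma A(0,s)}]$. Thus $\E g(\xi)=\E\zeta+o(u^2s)$ by \eqref{eq:two}. Since $X$ has mean measure $\lambda\,dr$ and $\ell(\theta)=\lambda\E g(\theta Y)$, we have
\[
\E\zeta=\int_0^s\ell(f(r))\,dr=O(u^2s),\qquad \E\xi=\mu\int_0^sf(r)\,dr=O(us).
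\]
Therefore
\[
\log\E e^\xi=\log\big(1+\E\xi+\E g(\xi)\big)=\E\xi+\E\zeta+o(u^2s)+O(u^2s^2).
\]
As $\langle f,\hat A\rangle=\xi-\E\xi$, this proves the lemma.
\end{proof}

\subsection{Framework for the large deviations principles}\label{sec:frame}

Here $(\alpha,\beta)$ belongs to one of cases (i)--(iv). Put $u_N=N^{\beta-1}$ and $a_N=N^{\alpha+\beta-1}=N\delta_Nu_N^2$. For $f\in\St$, independence of the sources gives
\begin{equation}\label{eq:Omega}
\Omega_N(f):=\frac1{a_N}\log\E e^{a_N\langle f,Z_N\rangle}
=\frac1{\delta_Nu_N^2}\log\E\exp\big\langle u_Nf(\cdot/\delta_N),\hat A\big\rangle .
\end{equation}
For $\theta,t>0$ and integers $m\ge1$, define
\[
L(\theta,t)=\limsup_{N\to\infty}\,\sup_{0<s\le t}\,\max_\pm\Omega_N(\pm\theta1_{(0,s]}),\qquad
\eta_m(\theta)=\max\{L(\theta,1/m),\,L(\theta/m,m)\}.
\]

\begin{lemma}\label{lem:frame}
Assume \eqref{eq:lln} and the following.
\begin{enumerate}
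\item[(a)] For each $f\in\St$, the limit $\Omega(f)=\lim_N\Omega_N(f)$ exists and is finite. For fixed $t_1,\dots,t_n$ it is differentiable in the heights $(\theta_1,\dots,\theta_n)$.
\item[(b)] For each $\theta>0$, $\eta_m(\theta)\to0$ as $m\to\infty$.
\end{enumerate}
Then $Z_N$ satisfies the LDP in $\D$ with speed $a_N$ and good rate function $I(x)=\sup_{f\in\St}[\langle f,x\rangle-\Omega(f)]$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the space of all functions $x:[0,\infty)\to\R$ with $x(0)=0$, under pointwise convergence. We use two standard results. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} says that, under (a), each vector of increments of $Z_N$ satisfies an LDP, whose good rate function is the Legendre transform of $\Omega$ in the heights. The Dawson--G\"artner theorem \cite[Theorem 4.6.1]{DZ} says that the supremum of these rate functions, which is $I$, is a good rate function for the LDP in $\mathcal X$. In particular, $\mathcal K_c=\{x\in\mathcal X:I(x)\le c\}$ is compact in $\mathcal X$, and the upper and lower bounds hold for closed and open sets that depend on finitely many coordinates.

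Let $\pi_mx$ agree with $x$ at the points $k/m$, $0\le k\le m^2$, be linear between them, and be constant on $[m,\infty)$. The map $\pi_m:\mathcal X\to\D$ is continuous. Write $w(x;r,t)=\sup_{0\le s\le t}|x(r+s)-x(r)|$. Every $x\in\mathcal X$ satisfies
\begin{equation}\label{eq:key}
\|x-\pi_mx\|\le\max\bigg\{2\max_{0\le k<m^2}w\Big(x;\frac km,\frac1m\Big),\ \sup_{n\ge1}\frac1n\sum_{k=1}^n\frac{w(x;km,m)}m\bigg\}.
\end{equation}
The first term covers $t\le m$. The second covers $nm\le t\le(n+1)m$ with $n\ge1$, because there $|x(t)-x(m)|\le\sum_{k=1}^nw(x;km,m)$ and $1+t\ge nm$. We apply \eqref{eq:key} first to $Z_N$ and then to the paths in $\mathcal K_c$.

\emph{Step 1: the process.} Since $Z_N(s)+\mu N^{1-\beta}s$ is nondecreasing in $s$,
\[
w(Z_N;0,t)\le\max_{1\le j\le N}|Z_N(jt/N)|+\mu tN^{-\beta}.
\]
Bound the exponential of the maximum by the sum of the $2N$ terms $e^{\pm\theta a_NZ_N(jt/N)}$. As $\log N=o(a_N)$, we get
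\[
\limsup_Na_N^{-1}\log\E e^{\theta a_Nw(Z_N;0,t)}\le L(\theta,t).
\]
For each $t$, the sequence $(w(Z_N;kt,t))_{k\ge0}$ is stationary. Apply a union bound and Chernoff's bound to the first term of \eqref{eq:key}, and Lemma \ref{lem:max} to the second:
\[
\P(\|Z_N-\pi_mZ_N\|>\eps)\le m^2e^{-\theta a_N\eps/2}\,\E e^{\theta a_Nw(Z_N;0,1/m)}+e^{-\theta a_N\eps}\,\E e^{(\theta/m)a_Nw(Z_N;0,m)}.
\]
Hence, for all $\theta,\eps>0$,
\begin{equation}\label{eq:approx}
\limsup_Na_N^{-1}\log\P(\|Z_N-\pi_mZ_N\|>\eps)\le-\theta\eps/2+\eta_m(\theta).
\end{equation}

\emph{Step 2: the level sets.} Let $x\in\mathcal K_c$. Take $f=\pm\theta1_{(r,r+s]}$ with $s\le t$ in the definition of $I$. Stationarity gives $\Omega(f)\le L(\theta,t)$, so $w(x;r,t)\le(c+L(\theta,t))/\theta$. Inserting this in \eqref{eq:key}, with the parameters $(\theta,1/m)$ and $(\theta/m,m)$, gives
\begin{equation}\label{eq:level}
\sup_{x\in\mathcal K_c}\|x-\pi_mx\|\le2\big(c+\eta_m(\theta)\big)/\theta .
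\end{equation}
Letting $m\to\infty$ and then $\theta\to\infty$ shows that the left side tends to zero. So $\mathcal K_c\subset\D$, and the inclusion map is a uniform limit of the continuous maps $\pi_m$. It is therefore continuous, and $\mathcal K_c$ is compact in $\D$.

\emph{Step 3: the bounds.} Given $c\ge0$ and $\eps>0$, choose first $\theta$ and then $m$ so that the right side of \eqref{eq:approx} is less than $-c$ and that of \eqref{eq:level} is less than $\eps$. Put $E_N=\{\|Z_N-\pi_mZ_N\|>\eps\}$.

For the lower bound, let $I(x)=c<\infty$. The set $U=\{y\in\mathcal X:\|\pi_my-\pi_mx\|<\eps\}$ is open, contains $x$, and depends on finitely many coordinates. If $Z_N\in U$ and $E_N$ fails, then $\|Z_N-x\|<3\eps$. Thus
\[
\P(\|Z_N-x\|<3\eps)\ge\P(Z_N\in U)-\P(E_N)\ge e^{-(c+o(1))a_N}.
\]

For the upper bound, let $F\subset\D$ be closed. We may assume $\inf_FI>0$. Let $0\le c<\inf_FI$. By compactness, $\operatorname{dist}(\mathcal K_c,F)>2\eps$ for some $\eps>0$. The set $F'=\{y\in\mathcal X:\operatorname{dist}(\pi_my,F)\le\eps\}$ is closed, misses $\mathcal K_c$, and depends on finitely many coordinates. Thus
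\[
\P(Z_N\in F)\le\P(Z_N\in F')+\P(E_N)\le e^{-(c+o(1))a_N}.
\]
Now let $c\uparrow\inf_FI$.
\end{proof}

\subsection{The case $\alpha<\beta<1$, $\alpha+\beta>1$}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\delta_N\to0$ and $u_N\to0$. Put $\sigma^2=\lambda\E(Y^2)$, so that $\ell(y)=\sigma^2y^2/2+O(|y|^3)$ near zero. Choose $\gamma\in(0,\theta_0]$ with $M(K\gamma)<\infty$. Fix $\theta,T>0$ and apply Lemma \ref{lem:short} to \eqref{eq:Omega}, with $s=\delta_NT$ and $u=u_N\theta/\gamma$. Uniformly over $f\in\St(\theta,T)$,
\[
\Omega_N(f)=\int_0^Tu_N^{-2}\ell(u_Nf(t))\,dt+o(1)\longrightarrow\frac{\sigma^2}2\int_0^\infty f(t)^2\,dt .
\]
So $L(\theta,t)=\sigma^2\theta^2t/2$ and $\eta_m(\theta)=\sigma^2\theta^2/(2m)$, and Lemma \ref{lem:frame} applies.

It remains to identify $I$. Optimising over multiples of $f$ shows that $I(x)\le c$ if and only if
\[
|\langle f,x\rangle|\le\sqrt{2c\sigma^2}\,\|f\|_{L^2}\qquad\text{for all }f\in\St .
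\]
Since $\St$ is dense in $L^2[0,\infty)$, the Riesz representation theorem shows that this holds if and only if $x(t)=\int_0^th$ for some $h$ with $\int_0^\infty h^2\le2c\sigma^2$. This is the stated rate function.
\end{proof}

\subsection{The cases $1/2<\alpha=\beta\le1$}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Now $\delta_N=1$. For $f\in\St(\theta,T)$ we have $|\langle f,\hat A\rangle|\le\theta(A(0,T)+\mu T)$. By H\"older's inequality, this bound has all exponential moments in part (a), and some exponential moment in part (b).

In part (a), $\Omega_N(f)=\log\E e^{\langle f,\hat A\rangle}$ for every $N$, and this is smooth in the heights. In part (b), Taylor expansion of \eqref{eq:Omega} gives $\Omega_N(f)\to\frac12\E\langle f,\hat A\rangle^2$, uniformly on $\St(\theta,T)$. So the first hypothesis of Lemma \ref{lem:frame} holds.

Put $V_t=\sup_{s\le t}|\hat A(s)|$. Let $\phi(y)=e^y-1$ in part (a) and $\phi(y)=y^2/2$ in part (b). In both cases $0\le L(\theta,t)\le\E\phi(\theta V_t)$. Almost surely, $V_{1/m}\to0$ by right continuity and $V_m/m\to0$ by \eqref{eq:lln}. Also
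\[
V_{1/m}\le A(0,1)+\mu,\qquad \frac{V_m}m\le\frac1m\sum_{k=1}^m\big(A(k-1,k)+\mu\big).
\]
The function $\phi^2$ is increasing and convex on $[0,\infty)$. So $\phi(\theta V_{1/m})$ and $\phi(\theta V_m/m)$ have second moments at most $\E[\phi(\theta(A(0,1)+\mu))^2]<\infty$. Their means therefore tend to zero, so $\eta_m(\theta)\to0$ and Lemma \ref{lem:frame} applies.

In part (a) the rate function already has the stated form. In part (b), let $H$ be the closed span of the variables $\hat A(t)$ in $L^2(\P)$. The Riesz argument of Section \ref{sec:main} shows that $I(x)\le c$ if and only if $x(t)=\E[h\hat A(t)]$ for some $h\in H$ with $\E h^2\le2c$. The map $h\mapsto\E[h\hat A(\cdot)]$ is the canonical isometry of $H$ onto $R_v$, which completes the proof.
\end{proof}

\subsection{The case $0<\alpha<\beta=1$}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
(a) Now $u_N=1$ and $\delta_N\to0$, and Lemma \ref{lem:short} holds for every $\gamma$. Taking $\gamma=\theta$ and $u=1$ gives $\Omega_N(f)\to\int\ell(f(t))\,dt$, uniformly on $\St(\theta,T)$. Thus $L(\theta,t)=t\max_\pm\ell(\pm\theta)$. Since $\ell$ is smooth and $\ell(0)=\ell'(0)=0$, Lemma \ref{lem:frame} applies. Optimising over the heights gives
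\[
I(x)=\sup_{0=t_0<\dots<t_n}\ \sum_{j=1}^n(t_j-t_{j-1})\,\ell^*\Big(\frac{x(t_j)-x(t_{j-1})}{t_j-t_{j-1}}\Big).
\]
Here $\ell$ is the everywhere finite log moment generating function of a centred compound Poisson variable. For such a function, the supremum over partitions of $[0,T]$ is $\int_0^T\ell^*(\dot x)\,dt$ if $x$ is absolutely continuous on $[0,T]$, and $\infty$ otherwise \cite[proof of Lemma 5.1.6]{DZ}. Let $T\to\infty$.

(b) Take unit marks. Let $U$ be uniform on $[0,1)$. Independently, let $(G_n)_{n\in\mathbb Z}$ be independent with $\P(G_n=k)=2^{-k}$ for $k\ge1$. For each $n$, place a cluster of points at $U+n+j4^{-G_n}$, $0\le j<G_n$. This process is simple and stationary, with $\lambda=\mu=2$.

An interval of length $s<1/2$ meets at most one cluster. It meets one of size $k$ with probability at most $k2^{-k}s$, and can contain two of its points only if $4^{-k}\le s$. So, for $0<\theta_0<\log2$,
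\[
s^{-1}\E\big[e^{\theta_0A(0,s)};X(0,s)>1\big]\le\sum_{k:\,4^{-k}\le s}k2^{-k}e^{\theta_0k}\longrightarrow0\qquad(s\to0).
\]
Also, $A(0,t)$ lies between two sums of $t+O(1)$ of the $G_n$. Hence $t^{-1}\log\E e^{\theta A(0,t)}\to\log\E e^{\theta G_0}$ for $\theta<\log2$. This gives $\liminf_{t\to\infty}\Psi(y,t)>0$ for $y\ne2$, so the first condition in \eqref{eq:old} holds.

Fix $b>2$ and put $k=\lceil bN^\alpha\rceil$. With probability $2^{-k}\delta_N/2$, the first source has $0<U\le\delta_N/2$ and $G_0=k$. For large $N$ that whole cluster then lies in $(0,\delta_N]$. Therefore
\[
\liminf_NN^{-\alpha}\log\P(Z_N(1)\ge b-2)\ge-b\log2 .
\]
By Jensen's inequality, the rate function in (a) is at least $\ell^*(b-2)=b\log(b/2)-b+2$ on the closed set $\{x:x(1)\ge b-2\}$. This exceeds $b\log2$ for large $b$, so the upper bound fails.
\end{proof}

\subsection{The case $0<\alpha<1$, $\beta>1$}

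Put $b_N=N^\alpha\log N$ and $S_N(t)=Z_N(t)+\mu N^{1-\beta}t$. Then $S_N$ is nondecreasing and $\|S_N-Z_N\|\le\mu N^{1-\beta}\to0$. Both parts of Theorem \ref{thm:light} use the following count.

\begin{lemma}\label{lem:count}
Fix $y>0$ with $\P(Y\ge y)>0$, times $0=t_0<\dots<t_n=T$, and $z_1,\dots,z_n\ge0$. Say that a source has type $j$ if it has exactly one point in $(0,\delta_NT]$, this point lies in $(\delta_Nt_{j-1},\delta_Nt_j]$, and its mark is at least $y$. Let $H_N$ be the event that exactly $\lfloor z_jN^\alpha\rfloor$ of the $N$ sources have type $j$, for each $j$, and the rest have no point in $(0,\delta_NT]$. Then
\[
\liminf_Nb_N^{-1}\log\P(H_N)\ge-(\beta-1)\sum_jz_j .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:orderly}, there is $c>0$ such that each type has probability at least $c\delta_N$ for large $N$. With $k=\sum_j\lfloor z_jN^\alpha\rfloor$,
\[
\P(H_N)\ge\binom Nk(c\delta_N)^k(1-\lambda T\delta_N)^N\ge(c'N^{1-\beta})^ke^{-o(N^\alpha)}
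\]
for some $c'>0$. Here we used $\binom Nk\ge(N/k)^k$, $k=O(N^\alpha)$ and $N\delta_N=N^{\alpha+1-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
(a) Fix $y$ as in Lemma \ref{lem:count}, and take $n=1$ and $z_1=2/y$. With $c=2(\beta-1)/y$, we get
\[
\liminf_Nb_N^{-1}\log\P(Z_N(T)\ge1)\ge-c\qquad\text{for every }T>0 .
\]
Suppose an LDP held with a good rate function $I$. Then the closed set $\{x:x(T)\ge1\}$ would meet the compact set $\{I\le c+1\}$ for every $T>0$. But on a compact subset of $\D$ we have $x(T)\to0$ uniformly as $T\to0$, as one sees by covering it with finitely many small balls. This is a contradiction.

(b) Put $\kappa=(\beta-1)/y^*$. The continuous nondecreasing paths form a closed set, on which $J(x)=\kappa\sup_tx(t)$, so $J$ is lower semicontinuous. Taking $z=N^{\beta-1}$ and $s=\delta_Nt$ in \eqref{eq:cluster} gives, for fixed $t$ and large $N$,
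\begin{equation}\label{eq:lightmgf}
\E e^{\kappa b_NS_N(t)}\le\big(\E z^{X(0,s)}\big)^N\le e^{C_0tN^\alpha}=e^{o(b_N)} .
\end{equation}

For the upper bound on compact sets, it suffices to find, for each $x$ and each $c<J(x)$, a ball about $x$ with probability at most $e^{-(c+o(1))b_N}$. If $x$ is not nondecreasing, a small ball has probability zero for large $N$. The same holds if $x$ has a jump, since $Z_N$ is almost surely continuous at any fixed time. Otherwise, choose $t$ with $\kappa x(t)>c$ and apply Chernoff's bound with \eqref{eq:lightmgf}.

For the lower bound, let $J(x)<\infty$, write $x_\infty=\lim_tx(t)$, and fix $0<\eps<1$. Choose $m>x_\infty/\eps$ so large that $x$ increases by at most $\eps$ on each interval of length $1/m$. Apply Lemma \ref{lem:count} with
\[
y=(1-\eps)y^*,\qquad t_j=j/m\quad(j\le m^2),\qquad z_j=\big(x(t_j)-x(t_{j-1})\big)/y^* .
\]
Then $\P(H_N)\ge e^{-(J(x)+o(1))b_N}$. On $H_N$ we have $(1-\eps)x(t_j)-o(1)\le S_N(t_j)\le x(t_j)$. By monotonicity, $\sup_{t\le m}|S_N(t)-x(t)|\le\eps(x_\infty+2)$ for large $N$.

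By Lemma \ref{lem:max} and \eqref{eq:lightmgf}, the event $\{\sup_nS_N(nm)/n>\eps m\}$ has probability at most $e^{-(\kappa\eps m+o(1))b_N}$. This is $o(\P(H_N))$, because $\kappa\eps m>J(x)$. Outside this event, both $S_N(t)$ and $x(t)$ lie in $[0,2\eps t]$ for all $t\ge m$. Hence
\[
\P\big(\|Z_N-x\|\le\eps(x_\infty+3)\big)\ge e^{-(J(x)+o(1))b_N}.
\]
Since $\eps$ is arbitrary, the lower bound follows.
\end{proof}

\end{document}
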